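# The Worst-Case Cost of Standard Preconditioning in Inexact Inverse Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many inner iterations preconditioned inexact inverse iteration needs, in the worst case, to find the lowest eigenvector of a symmetric matrix to accuracy $\varepsilon$ from a good starting vector. Let $q$ be the Chebyshev convergence factor of the preconditioned matrix and let $L=\log\varepsilon/\log q$. With the right hand side of Simoncini and Eldén the optimal total is $L+O(\log^2L)$. With the standard right hand side it is $\frac32L+O(\log^2L)$. The lower bound covers every deterministic or randomised rule for choosing the shifts, stopping the solves and extracting the next iterate from the current Krylov space. It assumes that each solve starts from zero, that the shifts lie within half the spectral gap of the eigenvalue, and that the iterates stay within $45^\circ$ of the eigenvector. The hard problems have diagonal preconditioners, and their dimensions and condition numbers are polynomial in $L$. On them the inner iteration bounds of Berns-Müller, Graham and Spence are attained to leading order. In particular, Rayleigh quotient iteration with a fixed tolerance costs asymptotically twice as much in its standard form as in the modified form.

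**AMS subject classification:** Primary 65F15, Secondary 65F10, 68Q17

**Keywords:** Inverse iteration, preconditioned MINRES, Rayleigh quotient iteration, lower bounds

## 1 Introduction

This paper concerns the work needed to compute the lowest eigenpair of

$$Av=\lambda v, \tag{1}$$

with $A$ real and symmetric, when the shifted systems of inverse iteration are treated by a Krylov method with a positive definite preconditioner $P$. We compare two forms of the shifted system:

$$(A-\sigma I)y=x\qquad\text{and}\qquad(A-\sigma I)y=Px. \tag{2}$$

The first is the *standard* form. The second, the *modified* form, is due to Simoncini and Eldén [8].

A convergence theory for the outer iteration was given by Smit and Paardekooper [9]. Berns-Müller, Graham and Spence [1] extended it and bounded the number of inner MINRES iterations for both forms. Suppose that an outer step reduces the error angle from $t_i$ to $t_{i+1}$. Their bound for the modified form is proportional to $\log(t_i/t_{i+1})$, while that for the standard form is proportional to $\log(1/t_{i+1})$ [1, Theorem 3.2]. Only the first telescopes.

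Freitag and Spence [5] later obtained a similar benefit by tuning the preconditioner. Xue and Elman [10] explained the initial stagnation of MINRES in terms of harmonic Ritz values, and Freitag, Kürschner and Pestana [4] gave GMRES bounds that take account of the right hand side. As far as we know, none of this work bounds the total cost from below. It therefore leaves open whether better shifts and tolerances could make the standard form as efficient as the modified one. Lower bounds that apply to all matrix-vector algorithms, such as those in [2, 3, 6], cannot distinguish the two forms.

We show that no choice of shifts and tolerances closes the gap. Let $\kappa>1$ bound the ratio of the nonzero eigenvalues of $P^{-1}(A-\lambda_1I)$, and put

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \ell(r)=\frac{\log r}{\log q},\qquad L=\ell(\varepsilon).$$

On the problems constructed below, the total numbers of inner iterations for a final error $\varepsilon$ are as follows, up to $O(\log^2L)$.

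| Form | Strategy | Total |
|---|---|---|
| standard | Rayleigh quotient shift, fixed tolerance | $2L$ |
| standard | Rayleigh quotient shift, tolerance proportional to the error | $\frac32L$ |
| standard | best rule, in the worst case | $\frac32L$ |
| modified | Rayleigh quotient shift with fixed tolerance, or best rule | $L$ |

A rule may use everything computed in earlier solves. The restrictions are that solves start from zero, that each iterate comes from the latest Krylov space, and that the shifts and iterates obey the locality conditions (3) below. The condition number of $P$ is allowed to grow like a fixed power of $L$.

In Section 2 we define the problems and the rules, and deduce the upper bounds from the estimates of [1]. In Section 3 we construct the hard problems. Their building block is the tridiagonal chain familiar from lower bounds in optimisation [6, 7]. The new device is to join many chains of different small masses and to extrapolate to mass zero. At mass zero, each standard right hand side erases all earlier progress. This limits both the accuracy of the iterates and what can be learnt about the eigenvalue. In Section 4 we combine these facts to obtain the constants in the table.

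Arithmetic is exact throughout. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\kappa$.

## 2 Preconditioned Inexact Inverse Iteration

### 2.1 Preliminaries

Let $\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $A$ and let $v_1$ be a unit eigenvector for $\lambda_1$. Write $t(x)=|\tan\angle(x,v_1)|$, let $\varrho(x)$ be the Rayleigh quotient, and put $\mathcal K_k(B,b)=\operatorname{span}\{b,Bb,\dots,B^{k-1}b\}$. Norms are Euclidean.

For $\Gamma\ge10$, we call $(A,P,x^{(0)})$ a *$(\kappa,\Gamma)$-problem* if

- the ratio of the largest to the smallest nonzero eigenvalue of $P^{-1}(A-\lambda_1I)$ is at most $\kappa$;
- $\Gamma^{-1}\le\lambda_2-\lambda_1\le\lambda_n-\lambda_1\le\Gamma$, and the spectrum of $P$ lies in $[1,\Gamma]$;
- $t(x^{(0)})\le\Gamma^{-100}$.

No attempt is made to optimise the powers of $\Gamma$.

> **Algorithm 1: Preconditioned Inexact Inverse Iteration**
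>
> For $i=0,1,2,\dots$
>
> (1) Select a shift $\sigma_i$. Put $b^{(i)}=x^{(i)}$ (standard form) or $b^{(i)}=Px^{(i)}$ (modified form).
>
> (2) Perform $k_i\ge1$ inner iterations, which generate $\mathcal K_{k_i}\big(P^{-1}(A-\sigma_iI),\,P^{-1}b^{(i)}\big)$.
>
> (3) Select a unit vector $x^{(i+1)}$ in this space.

The choices are made by a *rule*, which may be randomised. The rule knows $\varepsilon,\kappa,\Gamma,P,x^{(0)}$ and $Ax^{(0)}$. Beyond this it sees only the action of $A$ on the Krylov spaces generated so far. It may process these data in any measurable way, and it decides after each inner iteration whether to stop the solve. Preconditioned MINRES with zero initial guess and a residual test, as used in [1], is a special case.

We write

$$t_i=t(x^{(i)}),\qquad a_i=\ell(t_i),\qquad W_i=\sum_{j<i}k_j,\qquad m_i=\max_{j<i}k_j,$$

with $W_0=m_0=0$. A run is *admissible* if all its shifts and iterates satisfy

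$$|\lambda_1-\sigma_i|<\tfrac12(\lambda_2-\lambda_1),\qquad t_i\le1. \tag{3}$$

The condition on the shift is the standing assumption of [1].

We use two results from [1]. First, let $\sigma\ne\lambda_1$ satisfy (3), and suppose that $\|b-(A-\sigma I)y\|\le r<|v_1^Tb|$. Then, by [1, Lemma 2.1 and §2.4],

$$t(y)\le\frac{|\lambda_1-\sigma|}{|\lambda_2-\sigma|}\;\frac{\|(I-v_1v_1^T)b\|+r}{|v_1^Tb|-r}. \tag{4}$$

Second, let $B$ be symmetric with eigenvalues $\mu_1<\mu_2\le\dots\le\mu_n$, where $\mu_1\ne0$ and $\mu_2>0$. Let $Q$ project orthogonally onto the complement of the first eigenvector, and define $\hat q$ like $q$, with $\mu_n/\mu_2$ in place of $\kappa$. By [1, Corollary 3.1], the $k$th MINRES iterate for $Bz=f$ satisfies

$$\|f-Bz_k\|\le2\,\frac{\mu_n-\mu_1}{|\mu_1|}\,\hat q^{\,k-1}\|Qf\|. \tag{5}$$

### 2.2 Upper Bounds

The following lemma repeats the analysis of [1, §3] while tracking the dependence on $\Gamma$. MINRES is stopped as soon as the stated test holds.

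**Lemma 2.1** *In a $(\kappa,\Gamma)$-problem, suppose that $t_i\le\Gamma^{-5}$ and $0<\delta:=|\lambda_1-\sigma_i|\le\Gamma^{-5}$.*

*(a) (Standard form) If preconditioned MINRES is run until $\|x^{(i)}-(A-\sigma_iI)y\|\le\tau$, where $\delta\le\tau\le\frac12$, then*
$$t_{i+1}\le\Gamma^2\delta\,(t_i+\tau),\qquad k_i\le\ell(\delta\tau)+O(\log\Gamma).$$

*(b) (Modified form) If it is run until $\|Px^{(i)}-(A-\sigma_iI)y\|\le\|Px^{(i)}\|/(4\Gamma)$, then*
$$t_{i+1}\le\Gamma^3\delta,\qquad k_i\le\ell\big(\delta/(t_i+\delta)\big)+O(\log\Gamma).$$

**Proof:** We have $|\lambda_2-\sigma_i|\ge1/(2\Gamma)$, and $|v_1^Tb^{(i)}|\ge0.99$ in both forms. In (b) we also have $1\le\|b^{(i)}\|\le\Gamma$, so the residual is at most $\frac14$. The bounds on $t_{i+1}$ now follow from (4).

The matrix $B_*=P^{-1/2}(A-\lambda_1I)P^{-1/2}$ has null vector $P^{1/2}v_1$. By Ostrowski's theorem on congruences, its other eigenvalues lie in $[\Gamma^{-2},\Gamma]$. MINRES is applied to $B=P^{-1/2}(A-\sigma_iI)P^{-1/2}$ and $f=P^{-1/2}b^{(i)}$. The same theorem gives $|\mu_1|\ge\delta/\Gamma$.

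Since $\|B-B_*\|\le\delta$, we have $\mu_n/\mu_2\le\kappa(1+O(\Gamma^2\delta))$, and the first eigenvector of $B$ makes an angle $O(\Gamma^2\delta)$ with $P^{1/2}v_1$. Hence $\|Qf\|\le1$ in case (a), and $\|Qf\|\le C\Gamma^3(t_i+\delta)$ in case (b).

The residual of the original system is at most $\Gamma^{1/2}$ times that in (5). This gives the stated bounds on $k_i$, except that the terms $\ell(\cdot)$ are multiplied by $1+O(\Gamma^2\delta)$. Both terms are at most $2\ell(\delta)$, and $\Gamma^2\delta\,\ell(\delta)\le\delta^{3/5}\ell(\delta)=O(1)$, so this factor can be dropped. $\square$

To reach a prescribed accuracy without overshooting it, we plan the outer steps backwards from $\varepsilon$.

**Theorem 2.1** *Let $L\ge2$. For each form there is a deterministic rule, using MINRES, that reaches $t_N\le\varepsilon$ by an admissible run on every $(\kappa,\Gamma)$-problem, with*

*(a) (Standard form) $W_N\le\frac32L+O(\log\Gamma\log L)$;*

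*(b) (Modified form) $W_N\le L+O(\log\Gamma\log L)$.*

**Proof:** We may assume $\varepsilon<\Gamma^{-100}$. For $0\le i\le N$ define

$$\text{(a)}\quad\varepsilon_i=\Gamma^{-2}(\Gamma^2\varepsilon)^{3^{i-N}},\qquad\qquad\text{(b)}\quad\varepsilon_i=\Gamma^{-5}(\Gamma^5\varepsilon)^{2^{i-N}},$$

where $N$ is the least integer for which $\varepsilon_0\ge\Gamma^{-100}$. Then $N=O(\log L)$, $\varepsilon_N=\varepsilon$ and $t_0\le\varepsilon_0\le\Gamma^{-34}$.

Take $\sigma_i=\varrho(x^{(i)})-2\Gamma\varepsilon_i^2$. If $t_i\le\varepsilon_i$, then $0\le\varrho(x^{(i)})-\lambda_1\le\Gamma\varepsilon_i^2$, and so $\Gamma\varepsilon_i^2\le|\lambda_1-\sigma_i|\le2\Gamma\varepsilon_i^2$.

In case (a) use the tolerance $\tau=\varepsilon_i$. Lemma 2.1 gives $t_{i+1}\le\Gamma^4\varepsilon_i^3=\varepsilon_{i+1}$ and $k_i\le3^{i+1-N}L+O(\log\Gamma)$. In case (b) it gives $t_{i+1}\le\Gamma^5\varepsilon_i^2=\varepsilon_{i+1}$ and $k_i\le2^{i-N}L+O(\log\Gamma)$. Summing over $0\le i<N$ proves both claims. $\square$

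## 3 A Family of Hard Problems

We take

$$A=M^{-1/2}KM^{-1/2},\qquad P=M^{-1},$$

with $K$ positive definite and $M$ positive diagonal. In the variable $z=M^{-1/2}x$, problem (1) becomes $Kz=\lambda Mz$. The Krylov space of step $i$ becomes

$$\mathcal S_i=\mathcal K_{k_i}(K-\sigma_iM,\;Mz^{(i)}) \tag{6}$$

in the standard form, and $\mathcal K_{k_i}(K-\sigma_iM,\,z^{(i)})$ in the modified form.

### 3.1 The Construction

From now on $h$ is an integer that is sufficiently large in terms of $\kappa$, and $\Gamma=h^{15}$. We put $j_0=\lceil c_1\log h\rceil$, where $c_1=c_1(\kappa)$ is fixed in the proof of Lemma 3.1.

**Example 3.1** There are $n=h^3+2$ coordinates. One is the *root* and one is *isolated*. The others are labelled $(\nu,r,j)$, with *bundle* $0\le\nu<h$, *leg* $1\le r\le h$ and *level* $1\le j\le h$. Thus there are $h^2$ legs, each a chain of length $h$. The root has level $0$.

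On each leg, the symmetric matrix $K_0$ has the block
$$T=\operatorname{tridiag}(-q,\,1+q^2,\,-q).$$
Its diagonal entry at the root is $1+q^2$, and the root is coupled to level $1$ of every leg by the entry $-q/h$. Its diagonal entry at the isolated coordinate is $1$. All other entries vanish.

The diagonal matrix $M$ has entry $1$ at the root, $q$ at the isolated coordinate, and
$$y_r=r^2h^{-14}$$
at $(\nu,r,j)$. The isolated coordinate serves only to fix the spectral gap.

Put $\omega_r=2(-1)^{r+1}\binom{2h}{h+r}\big/\binom{2h}{h}$. Let $\phi_{\nu,j}$ have entries $h\omega_r$ at $(\nu,r,j)$ for $1\le r\le h$, and zeros elsewhere. For parameters $\xi_\nu\in[0,1]$ define

$$K=K(\xi)=K_0+\frac1{4h^{15}}\sum_{j_0<\nu<h}\xi_\nu\,\phi_{\nu,\nu}\phi_{\nu,\nu}^T. \tag{7}$$

Finally, let $\lambda^0$ be the smallest eigenvalue of $K_0z=\lambda Mz$, and let $e_0$ be the unit vector at the root. The starting vector is $x^{(0)}=M^{1/2}z^{(0)}/\|M^{1/2}z^{(0)}\|$, where

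$$z^{(0)}=\big(I-\tfrac14(K_0-\lambda^0M)\big)^{j_0}e_0. \tag{8}$$

Neither $P$ nor $x^{(0)}$ depends on $\xi$. The $\omega_r$ are classical extrapolation weights. Indeed, the central difference of order $2h$ annihilates $r\mapsto f(r^2h^{-14})$ whenever $\deg f<h$, and therefore

$$\sum_{r=1}^h\omega_rf(y_r)=f(0)\qquad\text{for every polynomial $f$ with }\deg f<h. \tag{9}$$

Since $|\omega_r|\le2$, we have $\|\phi_{\nu,j}\|\le2h^{3/2}$. The vectors $\phi_{\nu,\nu}$ have disjoint supports, so $\|K-K_0\|\le h^{-12}$.

For $1\le j\le h$, let $e_j$ be the unit vector whose entries are $1/h$ on level $j$ and zero elsewhere. By (9), $\phi_{\nu,j}^Te_j=1$.

**Lemma 3.1** *The following hold for every $\xi$.*

*(a) Example 3.1 is a $(\kappa,\Gamma)$-problem, with $\lambda_1=1+O(h^{-10})$ and $\lambda_2=1/q$.*

*(b) There is a solution $u$ of $Ku=\lambda_1Mu$ with root entry $1$. It satisfies $\|u\|\le C$ and, for all $\nu$ and $1\le j\le h$,*
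$$e_j^Tu\ge cq^j,\qquad\phi_{\nu,j}^Tu\ge cq^j. \tag{10}$$

*(c) If $t=t(M^{1/2}z)\le1$, then $z$ can be scaled to have root entry $1$. With this scaling,*
$$\|M^{1/2}z\|\le2,\qquad t/2\le\|z-u\|\le Ch^7t. \tag{11}$$

**Proof:** At first we omit the isolated coordinate. Separating the root from the legs, write

$$K=\begin{pmatrix}1+q^2&-g^T\\-g&D\end{pmatrix},\qquad M=\begin{pmatrix}1&0\\0&Y\end{pmatrix},\qquad g=qe_1. \tag{12}$$

Here $\|Y\|=h^{-12}$. Let $D_0$ be the value of $D$ at $\xi=0$, which is a direct sum of copies of $T$.

On $\operatorname{span}\{e_0,\dots,e_h\}$, the matrix $K_0$ acts as the analogue of $T$ of order $h+1$. On the orthogonal complement it acts as a direct sum of copies of $T$. Hence the eigenvalues of $K_0$ and $D_0$ lie in $\mathcal I=[(1-q)^2,(1+q)^2]$, at distance at least $ch^{-2}$ from its ends. The same is then true of $K$ and $D$. The ends of $\mathcal I$ have ratio $\kappa$.

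*The eigenvector.* The Rayleigh quotient at $e_0$ shows that the smallest eigenvalue $\lambda_1$ of the pencil (12) lies in $(0,2)$. The eigenvalues of the pencil $(D,Y)$ are at least $(1-q)^2h^{12}$, and by interlacing so are the remaining eigenvalues of (12). Thus

$$u=(1,u'),\qquad u'=(D-\lambda_1Y)^{-1}g,\qquad\lambda_1=1+q^2-g^Tu'.$$

Direct substitution gives

$$D_0^{-1}g=\sum_{j=1}^hp_je_j,\qquad p_j=\frac{q^j-q^{2h+2-j}}{1-q^{2h+2}}\in\big[(1-q^2)q^j,\;q^j\big].$$

Let $\Omega$ be the diagonal matrix that multiplies level $j$ by $q^{-j}$. The entries of $T^{-1}$ satisfy $0\le(T^{-1})_{ij}\le q^{|i-j|}/(1-q^2)$, so $\|\Omega D_0^{-1}\Omega^{-1}\|\le Ch$. The matrix $D-\lambda_1Y-D_0$ has norm at most $3h^{-12}$. It does not couple different levels, so it commutes with $\Omega$. A Neumann series now gives

$$\|\Omega(u'-D_0^{-1}g)\|\le Ch^{-11}\|\Omega D_0^{-1}g\|=O(h^{-10}).$$

Hence level $j$ of $u$ equals $p_je_j+O(h^{-10}q^j)$. This proves (b). It also gives $\lambda_1=1+q^2-qp_1+O(h^{-10})=1+O(h^{-10})$.

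*The spectrum.* The matrix $K-\lambda_1M$ is positive semidefinite and singular. By interlacing, its nonzero eigenvalues lie between $\lambda_{\min}(D-\lambda_1Y)$ and $\lambda_{\max}(K)$, and hence in $\mathcal I$. The isolated coordinate adds the eigenvalue $1-\lambda_1q\in\mathcal I$ to this matrix, and adds the eigenvalue $\lambda_2=1/q$ to $A$. Now $P^{-1}(A-\lambda_1I)$ is similar to $K-\lambda_1M$. Also $\lambda_n\le4h^{14}$, and the spectrum of $P$ lies in $[1,h^{14}]$. This verifies the first two conditions for a $(\kappa,\Gamma)$-problem.

*The starting vector.* Let $u^0$ be the vector $u$ for $\xi=0$, and put $\theta=1-(1-q)^2/4$. By (8),

$$z^{(0)}=u^0/\|u^0\|^2+O(\theta^{j_0}).$$

This vector vanishes above level $j_0$, so $Kz^{(0)}=K_0z^{(0)}$. Its root entry is at least $c$. It follows that $\|(A-\lambda^0I)x^{(0)}\|=O(h^7\theta^{j_0})$. Since $\lambda_2-\lambda^0\ge c$, we obtain $t_0\le\Gamma^{-100}$ once $c_1$ is large enough. This completes (a).

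*Comparison of norms.* Put $w=M^{1/2}u=e_0+O(h^{-6})$. A unit vector within $45^\circ$ of $\pm w$ has root entry of modulus at least $\frac12$. So $x=M^{1/2}z$ can be scaled to have root entry $1$, and then $1\le\|x\|\le2$.

The sine of the error angle is at most $\|x-w\|\le\|z-u\|$, which gives the lower bound in (11). Conversely, $x=\alpha w+f$ with $\|f\|\le2t$, and comparison of root entries gives $|1-\alpha|\le2t$. Therefore $\|z-u\|\le h^7\|x-w\|\le Ch^7t$. $\square$

In both forms of the algorithm the isolated entry of every iterate is zero. Multiplication by $M$ or $K-\sigma M$ raises the highest occupied level by at most one. Thus $z^{(i)}$ vanishes above level $j_0+W_i$, and (10) and (11) give

$$a_i\le W_i+O(\log h)\qquad\text{whenever }W_i\le h/2. \tag{13}$$

In particular $a_0=O(\log h)$. Inequality (13) is all that we need for the modified form. The rest of this section concerns the standard form.

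### 3.2 What a Solve Forgets

**Lemma 3.2** *Consider any run of the standard form on Example 3.1 with $W_{i+1}\le h/2$.*

*(a) $\mathcal S_i\perp\phi_{0,j}$ for all $j\ge k_i$. Consequently*
$$a_{i+1}\le k_i+O(\log h). \tag{14}$$

*(b) If $m_{i+1}\le\nu<h$, then $\mathcal S_0+\dots+\mathcal S_i\perp\phi_{\nu,\nu}$.*

**Proof:** Fix a bundle $\nu$. Say that $z$ has *type $(d,l)$* if its entries on this bundle are

$$z_{\nu,r,j}=f_j(y_r),$$

where the $f_j$ are polynomials of degree at most $d$ and $f_j(0)=0$ for all $j>l$. No condition is imposed on the root or on the other bundles. By (9), if $d<h$ then such a vector is orthogonal to $\phi_{\nu,j}$ for every $j>l$.

Let $z$ have type $(d,l)$. Multiplication by $M$ replaces $f_j(y)$ by $yf_j(y)$, so $Mz$ has type $(d+1,0)$. Multiplication by $K_0-\sigma M$ replaces $f_j$ by

$$(1+q^2-\sigma y)f_j-qf_{j-1}-qf_{j+1}.$$

Here $f_{h+1}=0$, and $f_0$ is the constant equal to the root entry divided by $h$. So $(K_0-\sigma M)z$ has type $(d+1,l+1)$. In particular $z^{(0)}$ has type $(j_0,j_0)$.

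For $\nu=0$, the rows of $K$ and $K_0$ that belong to the bundle coincide. Induction on $s$ and $l$ then shows that

$$(K-\sigma_sM)^lMz^{(s)}\ \text{ has type }\ (j_0+W_s+l+1,\;l)\qquad(0\le s\le i,\ 0\le l<k_s). \tag{15}$$

All these degrees are less than $h$, which proves the orthogonality in (a).

Inequality (14) is trivial if $t_{i+1}>1$. Otherwise scale $z^{(i+1)}$ as in Lemma 3.1(c). Then

$$cq^{k_i}\le\phi_{0,k_i}^T(u-z^{(i+1)})\le Ch^{17/2}\,t_{i+1},$$

and (14) follows.

For (b), run the same induction on bundle $\nu$. Each vector in (15) has $l<k_s\le\nu$. As soon as its type is established, it is therefore orthogonal to $\phi_{\nu,\nu}$, and its products with $K$ and $K_0$ agree on the bundle. So the induction continues, and (15) holds for bundle $\nu$ as well. $\square$

Inequality (14) is the converse of [1, Theorem 3.2(a)]: a solve must pay for all the digits of its output, however accurate its input was. The same test vector $\phi_{0,j}$, with $j=\max\{j_0+1,m_{i+1}\}$, shows more. Even the span of $x^{(0)}$ and all the Krylov spaces generated so far contains no vector with error below $q^{m_{i+1}}h^{-C}$.

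### 3.3 The Accuracy of the Shifts

A rule that knew $\lambda_1$ could finish in one solve of length about $L$. We must therefore bound what any rule can learn about $\lambda_1$. The bound depends on the longest earlier solve and not on the total earlier work.

**Lemma 3.3** *Fix a rule for the standard form, and let the $\xi_\nu$ be independent and uniform on $[0,1]$. With probability $1-O(1/h)$, every shift $\sigma_i$ chosen while $W_i\le h/2$ satisfies*
$$\ell(|\lambda_1-\sigma_i|)\le2m_i+O(\log h). \tag{16}$$

**Proof:** By conditioning on its random choices we may take the rule to be deterministic. Fix $i\le h/2$ and $j_0<\nu<h$, and fix all parameters except $\xi_\nu$. Let $\mathcal E$ be the event that the run reaches step $i$ with $W_i\le h/2$ and $m_i\le\nu$.

Suppose that $\mathcal E$ occurs for one value of $\xi_\nu$. By Lemma 3.2(b), $\phi_{\nu,\nu}$ is orthogonal to $\mathcal S_0,\dots,\mathcal S_{i-1}$. It is also orthogonal to $z^{(0)}$, because $\nu>j_0$. By (7), changing $\xi_\nu$ alters none of the products that the rule has seen. Induction on the inner iterations shows that the run is unchanged up to and including the choice of $\sigma_i$. So $\mathcal E$ occurs for every value of $\xi_\nu$, always with the same $\sigma_i$.

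On the other hand, $\lambda_1$ is simple, and by (10)

$$\frac{\partial\lambda_1}{\partial\xi_\nu}=\frac{(\phi_{\nu,\nu}^Tu)^2}{4h^{15}\,u^TMu}\ge ch^{-15}q^{2\nu}$$

throughout $[0,1]$. Hence the probability that $\mathcal E$ occurs and $|\lambda_1-\sigma_i|\le h^{-18}q^{2\nu}$ is $O(h^{-3})$.

There are at most $h^2$ pairs $(i,\nu)$, so with probability $1-O(1/h)$ this happens for none of them. Taking $\nu=\max\{j_0+1,m_i\}$ gives (16). $\square$

### 3.4 The Gain in One Outer Step

An exact solve reduces the error by a factor proportional to $|\lambda_1-\sigma_i|$. The lower bound in [1, Lemma 2.1] does not exclude that an inexact solve does much better, through cancellation between its residual and the error in $x^{(i)}$. For Example 3.1 we can exclude this, up to a power of $h$, for every vector in the Krylov space.

**Lemma 3.4** *In every admissible run of the standard form on Example 3.1 with $W_{i+1}\le h/2$,*
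$$a_{i+1}\le a_i+\ell(|\lambda_1-\sigma_i|)+O(\log h). \tag{17}$$

**Proof:** Omit the isolated coordinate. Scale $z=z^{(i)}$ and $z^+=z^{(i+1)}$ as in Lemma 3.1(c), and put

$$B=K-\sigma_iM,\qquad b=Mz,\qquad k=k_i,\qquad\delta=\lambda_1-\sigma_i.$$

By (3), $|\sigma_i|\le C$ and $\|B\|\le C$. By (11), $b=(1,b')$ with $\|b'\|\le2h^{-6}$.

Let $\Phi$ be the matrix with rows $e_0^T,\phi_{0,1}^T,\dots,\phi_{0,h}^T$. These rows are orthogonal, so $\|\Phi\|\le2h^{3/2}$. Also $\Phi e_0,\dots,\Phi e_h$ is the standard basis of $\mathbb R^{h+1}$. We first show that

$$\|f\|\le4\|\Phi f\|\qquad\text{for all }f\in\mathcal K_{k+1}(B,b). \tag{18}$$

Let $R=I-be_0^T$, which removes the root entry of a vector by subtracting a multiple of $b$. The Krylov space in (18) is spanned by $b,RBb,\dots,(RB)^kb$. By (12), $RB$ acts on vectors with zero root entry as

$$G=D-\sigma_iY+b'g^T=D_0+O(h^{-6}).$$

Moreover $f_1:=-RBb/q=e_1+O(h^{-6})$. Put

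$$X=\frac{(1+q^2)I-G}{2q},\qquad X_0=\frac{(1+q^2)I-D_0}{2q},$$

and let $U_j$ be the Chebyshev polynomials of the second kind. The matrix $X_0$ is symmetric with $\|X_0\|\le1$, so $\|U_j(X_0)\|\le j+1$. The three-term recurrence gives $U_{j-1}(X_0)e_1=e_j$ for $1\le j\le h$. It also gives the standard perturbation identity

$$U_j(X)-U_j(X_0)=2\sum_{l=0}^{j-1}U_{j-1-l}(X_0)\,(X-X_0)\,U_l(X).$$

By induction on $j<h$, we have $\|U_j(X)\|\le2h$ and $\|U_j(X)-U_j(X_0)\|=O(h^{-3})$.

The vectors $f_0=b$ and $f_j=U_{j-1}(X)f_1$, $1\le j\le k$, therefore span $\mathcal K_{k+1}(B,b)$ and satisfy $f_j=e_j+O(h^{-3})$. If $f=\sum_j\gamma_jf_j$, then

$$\Big\|f-\sum_j\gamma_je_j\Big\|=O(h^{-5/2})\|\gamma\|.$$

Hence $\|f\|\le2\|\gamma\|$ and $\|\Phi f\|\ge(1-O(h^{-1}))\|\gamma\|$. This proves (18).

Next we show that $\Phi$ almost annihilates $M(z-u)$. By (15) with $l=0$, we have $\Phi Mz=\Phi e_0$. On leg $r$ of bundle $0$, the vector $Mu$ equals

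$$\frac qh\sum_{l\ge0}\lambda_1^l\,y_r^{l+1}\,T^{-l-1}(1,0,\dots,0)^T.$$

By (9), the terms with $l+1<h$ contribute nothing to $\phi_{0,j}^TMu$. The remaining terms have total norm at most $(Ch^{-12})^h$. Thus $\|\Phi M(z-u)\|\le h^{-h}$.

On the other hand $z$ vanishes on level $h$, so (10) gives $\|M(z-u)\|\ge ch^{-14}q^h$. For large $h$ it follows that

$$\|\Phi M(z-u)\|\le\tfrac18\|M(z-u)\|. \tag{19}$$

Now consider $f=Bz^+-\delta b$, which lies in $\mathcal K_{k+1}(B,b)$. Since $Bu=\delta Mu$,

$$f=B(z^+-u)-\delta M(z-u).$$

Using (18) and then (19), we obtain

$$|\delta|\,\|M(z-u)\|\le4\|\Phi f\|+C\|z^+-u\|\le\tfrac12|\delta|\,\|M(z-u)\|+Ch^{3/2}\|z^+-u\|.$$

Together with (11) and $\|M^{-1}\|=h^{14}$, this gives $|\delta|\,t_i\le Ch^{23}\,t_{i+1}$, which implies (17). $\square$

## 4 The Total Cost

### 4.1 Arbitrary Rules

**Theorem 4.1** *Fix any rule for the standard form, and apply it to Example 3.1 with independent $\xi_\nu$ uniform on $[0,1]$. With probability $1-O(1/h)$ the following holds for all $N$ simultaneously. If the first $N$ outer steps are admissible and $W_N\le h/2$, then*
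$$W_N\ge\frac32\,\frac{\log(1/t_N)}{\log(1/q)}-O(\log^2h).$$

**Proof:** We work on the event of Lemma 3.3. By (13), (14), (16) and (17), there is $\Delta=O(\log h)$ such that, for $0\le i<N$,

$$a_0\le\Delta,\qquad a_{i+1}\le k_i+\Delta,\qquad a_{i+1}\le a_i+2m_i+\Delta. \tag{20}$$

The first inequality settles the case $N=0$. The second says that the last solve costs about $a_N$ at least. We show that the earlier solves together cost at least about half of this.

Put $E_i=a_{i+1}-2W_i$. Then $E_0\le2\Delta$. For $1\le i<N$ there are two cases.

Suppose that $k_{i-1}\le2W_{i-1}$. Since $m_i\le\max\{k_{i-1},W_{i-1}\}$, the inequalities (20) give

$$a_{i+1}\le k_{i-1}+2\max\{k_{i-1},W_{i-1}\}+2\Delta\le2k_{i-1}+2W_{i-1}+2\Delta.$$

Thus $E_i\le2\Delta$.

Suppose instead that $k_{i-1}>2W_{i-1}$. Then $m_i=k_{i-1}=W_i-W_{i-1}$, and the last inequality in (20) gives $E_i\le E_{i-1}+\Delta$. In this case $W_i>3W_{i-1}$, so it occurs for at most $1+\log_3h$ values of $i$.

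It follows that $E_{N-1}\le(3+\log_3h)\Delta$. Therefore

$$W_N=W_{N-1}+k_{N-1}\ge\tfrac12(a_N-E_{N-1})+a_N-\Delta\ge\tfrac32a_N-O(\log^2h).\qquad\square$$

**Corollary 4.1** *Fix $\kappa>1$, let $\varepsilon$ be sufficiently small, and put $\Gamma=\lceil4L\rceil^{15}$. For either form, let $\mathcal W(\varepsilon)$ be the least $W$ with the following property: on every $(\kappa,\Gamma)$-problem, one fixed rule reaches $t_N\le\varepsilon$ by an admissible run with $W_N\le W$, with probability at least $\frac12$. Then*
$$\mathcal W_{\rm standard}(\varepsilon)=\tfrac32L+O(\log^2L),\qquad\mathcal W_{\rm modified}(\varepsilon)=L+O(\log^2L).$$

**Proof:** The upper bounds are Theorem 2.1. For the lower bounds take $h=\lceil4L\rceil$. We may assume $W\le h/2$, since otherwise $W>2L$.

For the modified form apply (13). For the standard form, the rule succeeds with probability at least $\frac12$ when $\xi$ is random. For large $h$, this event meets the event of Theorem 4.1, and on the intersection $W\ge W_N\ge\frac32L-O(\log^2L)$. $\square$

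### 4.2 Rayleigh Quotient Shifts

We finish with the strategies studied in [1]. Below, $\beta=0$ corresponds to a fixed tolerance and $\beta=1$ to a tolerance proportional to the error.

**Theorem 4.2** *Apply Algorithm 1 to Example 3.1, for any $\xi$, with $\sigma_i=\varrho(x^{(i)})$ and preconditioned MINRES stopped as in Lemma 2.1. Let $N$ be such that $a_N\le h/5$.*

*(a) (Standard form) Let $0\le\beta\le1$, and let the tolerances satisfy $t_i^\beta/\Gamma\le\tau_i\le\min\{\frac12,\Gamma t_i^\beta\}$. Then, for $i<N$,*
$$k_i=(2+\beta)a_i+O(\log h)=a_{i+1}+O(\log h),$$
*and*
$$W_N=\frac{2+\beta}{1+\beta}\,a_N+O(\log^2h).$$

*(b) (Modified form) With the fixed relative tolerance $1/(4\Gamma)$,*
$$W_N=a_N+O(\log^2h).$$

**Proof:** While $t_i\le1$, the Rayleigh quotient satisfies $t_i^2/(2\Gamma)\le\sigma_i-\lambda_1\le\Gamma t_i^2$.

For (a) put $p=2+\beta$. Since $t_0\le\Gamma^{-100}$, Lemma 2.1 applies inductively and gives

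$$t_{i+1}\le\Gamma^5t_i^{\,p},\qquad k_i\le pa_i+O(\log h)\le a_{i+1}+O(\log h). \tag{21}$$

The first inequality shows that $a_{i+1}\ge1.9a_i$, so $N=O(\log h)$. It also shows that $a_i\le p^{i-N}a_N+O(\log h)$. Hence $W_N\le2a_N+O(\log^2h)\le h/2$.

We may therefore use (14). Combined with (21), it shows that $k_i$, $pa_i$ and $a_{i+1}$ agree to within $O(\log h)$. Consequently $k_i=p^{i+1-N}a_N+O(\log h)$, and summation gives the formula for $W_N$.

For (b), Lemma 2.1 gives $t_{i+1}\le\Gamma^4t_i^2$ and $k_i\le a_i+O(\log h)$. As before, $N=O(\log h)$ and $k_i\le2^{i-N}a_N+O(\log h)$. Thus $W_N\le a_N+O(\log^2h)\le h/2$. The reverse inequality is (13). $\square$

Both parts of [1, Theorem 3.2] are therefore sharp to leading order. On these problems, passing from a fixed to a decreasing tolerance lowers the constant of the standard form from $2$ to $\frac32$. Theorem 4.1 shows that no admissible rule lowers it further in the worst case.

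The limits of these results should be noted. They are asymptotic, and the terms $O(\log^2L)$ carry large constants. The hard problems have $\operatorname{cond}(P)=O(L^{14})$, and we have not determined the optimal constant when $\operatorname{cond}(P)$ stays bounded as $\varepsilon\to0$. Finally, the factor $\frac32$ belongs to the Krylov spaces (6). It is not claimed for methods that change those spaces, for example through a nonzero initial guess or a tuned preconditioner, nor for methods that combine several solves to form the next iterate.
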